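# Local Optimization and Pivoting in a Three-Dimensional Outcome Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonconvex problem whose objective depends on only $p$ linear functions of the decision variables can be posed over an outcome polyhedron $Y\subseteq\mathbb R^p$, the image of the feasible polytope. This article shows that the complexity of local optimization over $Y$ changes between $p=2$ and $p=3$. For $p=2$, a local minimizer of any efficiently computable quasiconcave function can be found in polynomial time. For a product of three positive linear functions, and for a concave quadratic function of rank two, finding a local minimizer is PLS-complete, and finding a stationary point to a tolerance written in binary is CLS-complete. For the same objectives, deciding whether improving pivots in $Y$ lead from a given extreme point to the global minimizer is PSPACE-hard under every pivot rule. For a linear objective and $p=3$, deciding whether the optimum lies within a given number of pivots is PSPACE-complete.

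**Key words:** Outcome polyhedron; Pivoting; Local minimum; Concave minimization; Multiplicative programming; Computational complexity

## 1. Introduction

Problems of low-rank global optimization commonly take the form

$$\min g(Dz),\quad\text{s.t. } z\in Z=\{z\in\mathbb R^n\mid Az=b,\ z\ge 0\},\tag{P}$$

where $Z$ is nonempty and compact, $D$ is a $p\times n$ matrix and $p$ is small. Equivalently, one minimizes $g$ over the *outcome polyhedron*

$$Y=D[Z]=\{Dz\mid z\in Z\}.$$

Benson and Sun [7] showed how to find an extreme point of $Y$ and how to pivot to its neighbors. They argued that $Y$ should be much simpler than $Z$, so that search in $Y$ should be much cheaper. Global minimization is NP-hard already for $p=2$ [20, 22]. The immediate task of pivoting, however, is to reach a local solution, from which cutting or branching can proceed [15]. We ask whether a small value of $p$ makes this task easy.

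Three conclusions are reached. First, for $p=3$ local optimization can be as hard as polynomial local search in general. For $g(y)=y_1y_2y_3$ on the positive orthant, and for $g(y)=y_3-y_1^2-y_2^2$, finding a local minimizer is PLS-complete. Finding a stationary point to a tolerance written in binary is CLS-complete. Both hardness statements hold for every fixed objective that satisfies the curvature condition (C) of Section 2.

Second, the dimension three is sharp. For $p=2$ and any quasiconcave $g$ whose values can be compared efficiently, a local minimizer can be found in polynomial time.

Third, pivoting in three dimensions can carry out any polynomial-space computation. Under condition (C), it is PSPACE-hard to predict where improving pivots will stop, whatever the pivot rule and even if no extreme point has more than eight neighbors. For a linear objective, it is PSPACE-complete to decide whether a given number of pivots suffices to reach the optimum.

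These are worst-case results. The instances have polynomial encoding length, but they use exponentially small differences in objective value. They are therefore consistent with approximation schemes such as that of Vavasis [24].

Section 2 fixes the terminology and relates the results to earlier work. Section 3 constructs the outcome polyhedra used in all the hardness proofs. Section 4 treats local minimizers and stationary points, Section 5 treats sequences of pivots, and Section 6 works through a small example.

## 2. Motivation

An *instance* consists of rational data $A,b,D$. A nonlinear objective $g$ is always fixed and is not part of the input. The Euclidean norm is written $|\cdot|$.

Two extreme points of $Y$ are *neighbors* if an edge joins them. A *pivot* is a move to a neighbor, and it is *improving* if it lowers the objective. For $\gamma\ge0$, a point $y\in Y$ is *$\gamma$-stationary* if

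$$\langle\nabla g(y),y'-y\rangle\ge-\gamma\quad\text{for all }y'\in Y.$$

For $\gamma=0$ this is the Karush–Kuhn–Tucker (KKT) condition. Local minimizers are meant in the usual Euclidean sense. For $0<\theta\le1$, the matrix $D$ maps $z+\theta(Z-z)$ onto a neighborhood of $Dz$ in $Y$. Hence $z$ is a local minimizer of (P) exactly when $Dz$ is a local minimizer of $g$ over $Y$.

The hardness results for nonlinear objectives use one assumption.

**Condition (C).** There is a rational point $y^\circ$ near which $g$ is three times continuously differentiable. The gradient and Hessian of $g$ at $y^\circ$ are rational, the gradient is nonzero, and the Hessian is negative definite on some two-dimensional subspace orthogonal to the gradient.

EXAMPLE 2.1. *Concave quadratic programming.* The function

$$q(y)=y_3-y_1^2-y_2^2$$

satisfies (C) at the origin. With $g=q$, problem (P) is a concave quadratic program whose Hessian has rank at most two.

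For general quadratic programs over polytopes, Ahmadi and Zhang [3] showed that finding a local minimizer is NP-hard. Fearnley et al. [13] showed that finding a KKT point is CLS-complete, even over a box. Neither result bounds the rank of the Hessian. The results below keep the rank at two and the objective concave, while allowing general linear constraints.

EXAMPLE 2.2. *Linear multiplicative programming.* Let $g(y)=y_1\cdots y_p$, and let $Y$ lie in the open positive orthant. This is one of the two applications developed in [7]. At $(1,\dots,1)$ the Hessian acts as minus the identity on the orthogonal complement of the gradient. Thus (C) holds for every $p\ge3$.

Condition (C) also holds for $-|y|^2$ when $p\ge3$, for $y_1y_2+y_3y_4+y_5$, and for $y_1/y_2+y_3/y_4+y_5$.

The class PLS [16] consists of the local search problems in which costs and improving moves can be computed in polynomial time. The class CLS equals PPAD $\cap$ PLS [12]. No polynomial algorithm is known for a complete problem of either class. We use two known facts.

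FACT 2.1 ([21]; see also [12]). *The following problem is PLS-hard. Given a Boolean circuit for a map $S$ of $\{0,\dots,N\}$ into itself, where $N$ is a power of two and $S(0)>0$, find $j$ with $S(j)>j$ and $S(S(j))\le S(j)$.*

FACT 2.2 ([12]). *The following problem is CLS-hard. The input consists of $\tau>0$ and $L\ge1$ in binary, and an arithmetic circuit, evaluable in polynomial time, for a differentiable function $\varphi$ on $[0,1]^2$. Both $\varphi$ and $\nabla\varphi$ are promised to be $L$-Lipschitz. Find $w\in[0,1]^2$ such that $\langle\nabla\varphi(w),d\rangle\ge-\tau$ for each $d\in\{(\pm1,0),(0,\pm1)\}$ that is a feasible direction at $w$.*

Kontogiannis et al. [18] prove a corresponding PLS-completeness result for approximate second-order stationary points in the plane. In these results the domain is simple and the circuit is part of the objective. In (P) the objective is fixed, so the circuit must be carried by the boundary of $Y$.

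For pivoting in $Z$, PSPACE-completeness is known for particular simplex rules [2, 14], and finding a shortest improving path is NP-hard [9, 11]. Rule-independent PSPACE-hardness is known for combinatorial local search [23]. The dimension is unbounded in all of this work.

## 3. Constructing an outcome polyhedron from a circuit

Let $N=2^m$ with $m\ge3$, and call the points of $\{0,\dots,N\}^2$ *nodes*. Divide $[0,N]^2$ into $2\times2$ blocks. Divide each block into eight triangles by its diagonals and midlines. Let $f$ be a function from the nodes to $\{0,\dots,2^\ell-1\}$, given by a Boolean circuit, and extend it affinely over each triangle.

For $h=2^{-k}$ with $k\ge0$, let $V_h=[0,N]^2\cap h\mathbb Z^2$. Given $\varepsilon>0$, define the *lift* of $x\in V_h$ by

$$\hat x=(x,\ |x|^2+\varepsilon f(x))\in\mathbb R^3,$$

so that $q(\hat x)=\varepsilon f(x)$. We always assume that $\varepsilon2^\ell\le1/16$. Let $Y_h$ be the convex hull of these lifts and of the four *top points* $\{0,N\}^2\times\{2N^2+1\}$.

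For $u\in\mathbb R^2$ put

$$\mu(u)=\min_{x'\in V_h}\big(|x'-u|^2+\varepsilon f(x')\big).$$

A closed convex function is the supremum of its affine minorants. Therefore $Y_h$ consists of the points $(x,t)$ with $t\le2N^2+1$ and

$$t-2\langle u,x\rangle+|u|^2\ge\mu(u)\quad\text{for all }u\in\mathbb R^2.\tag{1}$$

We shall represent $Y_h$ by a small linear system. The first ingredient is the folding construction of Ben-Tal and Nemirovski [8], applied to a parabola (see also [6, 17]). The *folding system* has variables $\xi_{-k},\dots,\xi_m$ with $0\le\xi_j\le2^j$ and

$$\xi_{j-1}\le\xi_j,\qquad \xi_{j-1}\le2^j-\xi_j\qquad(-k<j\le m).$$

Put $Q_j=2^j\xi_j-\sum_{i=-k}^{j-1}2^i\xi_i$.

For a real number $\omega$, set $\omega_m=\omega$ and $\omega_{j-1}=\min\{\omega_j,2^j-\omega_j\}$. If $\omega_j\le2^{j-1}$, let $\beta_j=0$ and $\sigma_j=\xi_j-\xi_{j-1}$. Otherwise let $\beta_j=1$ and $\sigma_j=2^j-\xi_j-\xi_{j-1}$. In both cases $\sigma_j\ge0$. Finally, put

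$$E_j=Q_j-2\omega_j\xi_j+\omega_j^2,$$

and let $\mathrm{sq}_h$ be the piecewise linear function that interpolates the square function on $h\mathbb Z$.

LEMMA 3.1. *Every solution of the folding system satisfies*

$$E_j-E_{j-1}=|2^j-2\omega_j|\,\sigma_j\tag{2}$$

*for every real $\omega$, and*

$$Q_2\ge \mathrm{sq}_h(\xi_2)\ge\xi_2^2.\tag{3}$$

*If $\omega\in[0,N]\cap h\mathbb Z$, then $\xi_j=\omega_j$ is a solution with $Q_m=\omega^2$.*

*Proof.* We have $Q_j-Q_{j-1}=2^j(\xi_j-\xi_{j-1})$. Substituting $\omega_{j-1}=\omega_j$ or $\omega_{j-1}=2^j-\omega_j$ gives (2).

For (3), let $\omega\in[0,4]$ be the midpoint of an interval of the lattice $h\mathbb Z$ that contains $\xi_2$. Then $\omega_2=\omega$ and $\omega_{-k}=h/2$. By (2), $E_2\ge E_{-k}=h^2/4$. Hence $Q_2\ge2\omega\xi_2-\omega^2+h^2/4=\mathrm{sq}_h(\xi_2)$.

In the last assertion every $\sigma_j$ vanishes and $\omega_{-k}\in\{0,h\}$. Thus $Q_m-\omega^2=E_m=E_{-k}=0$. □

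The second ingredient is the usual linear relaxation of a circuit [25]. Its inputs become unreliable near the folding lines, so we use several shifted copies. Shifted copies serve a similar purpose in [10, 13], where they are averaged. Here we take their convex hull, in which the points of the other copies cover the errors of each one.

THEOREM 3.1. *From the circuit for $f$ one can compute, in polynomial time, a power of two $\varepsilon\le2^{-\ell-4}$ with the following property. For every $k\ge0$, an instance with $D[Z]=Y_h$, where $h=2^{-k}$, can be constructed in time polynomial in $k$ and the size of the circuit.*

*Proof.* Let $\beta$ consist of bits $\beta_3,\dots,\beta_m$ for each of the two coordinates. Define an isometry $\Phi_\beta$ of the plane as follows. In each coordinate, and for $j=3,\dots,m$ in turn, apply the reflection $s\mapsto2^j-s$ if $\beta_j=1$.

Let $c\in\{-1,1\}^2$, and let $\Delta$ be one of the eight triangles into which the diagonals and midlines divide $[1,3]^2$. As $c$, $\Delta$ and $\beta$ vary, the sets $c+\Phi_\beta(\Delta)$ are exactly the triangles of our subdivision of $[0,N]^2$.

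For each of the 32 pairs $(c,\Delta)$, build a circuit of NAND gates with input $\beta$. Its outputs are the binary digits of $f(c+\Phi_\beta(\theta^i))$, where $\theta^1,\theta^2,\theta^3$ are the corners of $\Delta$. Let $r$ bound the number of gates in each of these circuits, and set

$$\varepsilon=2^{-(\ell+r+4)}.$$

Associate with $(c,\Delta)$ the following bounded linear system.

1. Take two folding systems $\xi,\xi'$, and require $\theta=(\xi_2,\xi_2')\in\Delta$. Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of $\theta$.
2. Give every wire of the circuit a variable in $[0,1]$. For the input wire $w$ that represents $\beta_j$ in the first coordinate, require $w\le\xi_j-\xi_{j-1}$ and $1-w\le2^j-\xi_j-\xi_{j-1}$. Treat the second coordinate in the same way.
3. For a gate with inputs $w',w''$ and output $w$, require $w\ge1-w'$, $w\ge1-w''$ and $w\le2-w'-w''$.
4. Let $w_{ie}$ be the output wire for digit $e$ at corner $i$. Introduce $\pi_{ie}\in[0,1]$ with $\pi_{ie}\ge\lambda_i+w_{ie}-1$, and put $\phi=\sum_{i=1}^3\sum_{e=0}^{\ell-1}2^e\pi_{ie}$.
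5. Put $x=c+(\xi_m,\xi_m')$, and introduce $t\ge0$ with
$$Q_m+Q_m'+2\langle c,(\xi_m,\xi'_m)\rangle+|c|^2+\varepsilon\phi\ \le\ t\ \le\ 2N^2+1.$$

Suppose that $x\in V_h\cap(c+\Phi_\beta(\Delta))$. Use the true folds of $x-c$, the true wire values, and $\pi_{ie}=\lambda_iw_{ie}$. The constraints in item 2 hold because the coordinates of $x-c$ are at distance at least one from $4\mathbb Z$. By Lemma 3.1, every $t$ between $|x|^2+\varepsilon f(x)$ and $2N^2+1$ is feasible. Thus the 32 systems together produce all the points that generate $Y_h$.

Conversely, take any solution of one of the systems and any $u\in\mathbb R^2$. We verify (1). Form the quantities of Lemma 3.1 with $\omega=u_1-c_1$ and $\omega'=u_2-c_2$, and let $\beta$ collect the resulting bits for $3\le j\le m$. Then $\bar u=(\omega_2,\omega_2')$ satisfies $u=c+\Phi_\beta(\bar u)$. By item 5, the left side of (1) is at least

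$$E_m+E_m'+\varepsilon\phi.\tag{4}$$

*Case (i): In both coordinates, the factors $|2^j-2\omega_j|$ with $3\le j\le m$ are all at least $1/2$.* Let $\sigma$ be the sum of the corresponding slacks $\sigma_j$ and $\sigma_j'$. By item 2, each input wire differs from its bit of $\beta$ by at most $\sigma$. By item 3, the error at a gate is at most the sum of the errors at its inputs. Every wire is therefore within $2^r\sigma$ of its true value on input $\beta$. Item 4 gives

$$\phi\ge f(c+\Phi_\beta(\theta))-3\cdot2^{\ell+r}\sigma.$$

By (2), $E_m+E_m'\ge E_2+E_2'+\sigma/2$. Since $3\cdot2^{\ell+r}\varepsilon<1/2$, it follows from (3) that (4) is at least

$$\mathrm{sq}_h(\theta_1)+\mathrm{sq}_h(\theta_2)-2\langle\bar u,\theta\rangle+|\bar u|^2+\varepsilon f(c+\Phi_\beta(\theta)).$$

This expression is affine in $\theta$ on the intersection of $\Delta$ with any square of the lattice $h\mathbb Z^2$. The extreme points of such an intersection are lattice points. The expression is therefore at least its value at some $\theta'\in\Delta\cap h\mathbb Z^2$. That value is $|x'-u|^2+\varepsilon f(x')$, where $x'=c+\Phi_\beta(\theta')\in V_h$. Hence (1) holds.

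*Case (ii): Some factor, say in the first coordinate, is less than $1/2$.* Then $\omega$ is within $1/4$ of a multiple of four in $[4,N-4]$. Consequently $u_1\in[0,N]$, and $\omega_2$ is within $1/4$ of $4\mathbb Z$. Since $\xi_2\in[1,3]$, relations (2) and (3) give

$$E_m\ge(\xi_2-\omega_2)^2\ge9/16.$$

Let $\delta$ be the distance from $u_2$ to $[0,N]$. Because $c+\Phi_\beta(\theta)\in[0,N]^2$, we also have $E_m'\ge(\xi_2'-\omega_2')^2\ge\delta^2$. On the other hand, a point of $V_h$ nearest to $u$ shows that

$$\mu(u)\le\delta^2+h^2/2+\varepsilon2^\ell\le\delta^2+9/16.$$

Since $\phi\ge0$, inequality (1) holds again.

Thus $Y_h$ is the convex hull of the images of the 32 systems. Write these systems as $A^\nu z^\nu\le b^\nu$. As in Balas [4], the convex hull is a linear image of the compact set defined by

$$A^\nu z^\nu\le\tau_\nu b^\nu,\qquad\sum_\nu\tau_\nu=1,\qquad\tau\ge0.$$

Adding slack variables gives the required instance. □

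REMARK 3.1. It is essential that $\varepsilon$ does not depend on $h$, since we shall need $h<\varepsilon$. A related recent result [26] expresses rational polytopes that admit efficient optimization as Minkowski differences of two polytopes with small formulations. Problem (P) requires a single polytope.

LEMMA 3.2. *The extreme points of $Y_1$ are the lifted nodes and the top points. Two lifted nodes are neighbors exactly when the nodes are at distance one, or when they form a diagonal of a unit square and have a strictly smaller sum of $f$ than the other diagonal. The only lifted node adjacent to a top point is the one beneath it. In particular, no extreme point has more than eight neighbors.*

*Proof.* On each unit square, let $\check f$ be the convex envelope of the four corner values of $f$. The continuous function $\mathrm{sq}_1(x_1)+\mathrm{sq}_1(x_2)+\varepsilon\check f(x)$ is convex on each square. Across an interior grid line its slope increases by at least $2-2\varepsilon2^\ell>0$. It is therefore convex, and its graph is the lower boundary of $Y_1$. Its domains of linearity give the stated edges. □

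The last lemma of this section transfers the construction to any objective that satisfies (C). Put

$$R=3N^2,\qquad\eta=\varepsilon^2/(400R^2),$$

and note that $|y|\le R$ on $Y_h$.

LEMMA 3.3. *Let $g$ satisfy (C). In time polynomial in $\log(R/\eta)$ one can compute a rational $\rho>0$ and an injective rational affine map $T:\mathbb R^3\to\mathbb R^p$ with the following property. For $|y|\le R$, the value, gradient and Hessian of*

$$\tilde g(y)=\rho^{-2}\big(g(Ty)-g(y^\circ)\big)$$

*differ from those of $q$ by at most $\eta$ in norm.*

*Proof.* Let $H=\nabla^2g(y^\circ)$. The subspace in (C) may be taken rational, and it then has a rational $H$-orthogonal basis. Rescale this basis by rational factors to obtain $e_1,e_2$ with $|e_i^THe_i+2|\le\rho$. Fix a rational $e_3$ with $\langle\nabla g(y^\circ),e_3\rangle=1$, and set

$$Ty=y^\circ+\rho y_1e_1+\rho y_2e_2+\rho^2y_3e_3.$$

Then $\tilde g$ and $q$ have the same value and gradient at the origin. With $M=[e_1,e_2,\rho e_3]$,

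$$\nabla^2\tilde g(y)=M^T\nabla^2g(Ty)M=\nabla^2q+O(\rho R).$$

All three errors are thus $O(\rho R^3)$, with a constant that depends only on $g$. It suffices to take $\rho$ to be a small fixed multiple of $\eta/R^3$. □

After adding a variable fixed at one, $T[Y_h]$ is again an outcome polyhedron. It lies near $y^\circ$, and so in the positive orthant in Example 2.2. Minimizing $g$ over $T[Y_h]$ is the same problem as minimizing $\tilde g$ over $Y_h$, and we work with the latter from now on.

## 4. Finding a local minimizer in *Y*

Call a node a *pit* if no node at distance one has a smaller value of $f$. For $x,x'\in V_h$,

$$\langle\nabla q(\hat x),\hat x'-\hat x\rangle=|x'-x|^2+\varepsilon\big(f(x')-f(x)\big).\tag{5}$$

When $h=1$ the first term on the right dominates, and every lifted node is a local minimizer of $q$. When $h=\varepsilon/4$ the second term dominates over short steps. For this value of $h$, replacing $\nabla q$ by $\nabla\tilde g$ changes an inner product with a difference of two points of $Y_h$ by at most $2R\eta\le h^2/2$.

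LEMMA 4.1. *(a) For every $h$, each local minimizer of $\tilde g$ over $Y_h$ is an extreme point of the form $\hat x$.*

*(b) Let $h=\varepsilon/4$, and let $f$ be injective on the nodes. If $x\in V_h$ is not a pit, then $\hat x$ is not $0$-stationary. Hence each local minimizer is the lift of a pit.*

*Proof.* (a) Let $y$ be a local minimizer, and suppose that $y\pm d\in Y_h$ for some $d=(\bar d,d_3)\ne0$. Then $\langle\nabla\tilde g(y),d\rangle=0$. This gives $|d_3|\le2R|\bar d|+\eta|d|$, and so $|d|\le6R|\bar d|$. It follows that

$$d^T\nabla^2\tilde g(y)\,d\le(-2+36R^2\eta)|\bar d|^2<0,$$

which is impossible. Thus $y$ is an extreme point. It is not a top point, since $\tilde g$ is increasing in $y_3$.

(b) We first find $x'\in V_h$ with $|x'-x|^2\le2h^2$ and $f(x')\le f(x)-h$. If $x$ is a node, move a distance $h$ toward a node at distance one with a smaller value. Otherwise $x$ has at least two positive barycentric coordinates in some triangle, and both are multiples of $h$. Transfer weight $h$ between the two corresponding nodes, toward the one with the smaller value.

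Expression (5) is then at most $2h^2-\varepsilon h=-2h^2$. It remains negative when $q$ is replaced by $\tilde g$. □

Any nonnegative integer function $f_0$ on the nodes can be made injective, with all strict inequalities preserved, by passing to

$$f(i,j)=(N+1)^2f_0(i,j)+(N+1)i+j.\tag{6}$$

THEOREM 4.1. *If $g$ satisfies (C), then finding a local minimizer of $g$ over an outcome polyhedron is PLS-hard. The problem is PLS-complete for $g=q$, and for linear multiplicative programming with any fixed $p\ge3$.*

*Proof.* We reduce from Fact 2.1, using a simple form of the grid embedding in [12]. Call $j$ *active* if $S(j)>j$. Call a node $(i,j)$ *low* if $i$ is active and $j\le i$, or if $j$ is active and $j\le i\le S(j)$. Put

$$f_0(i,j)=\begin{cases}2N-i-j&\text{if }(i,j)\text{ is low},\\ 2N+1+i+j&\text{otherwise},\end{cases}$$

and define $f$ by (6).

The origin is low. Any node that is not low therefore has a node of smaller value immediately to its left or below it. If $i$ is active and $j<i$, then $(i,j+1)$ is low and has a smaller value than $(i,j)$. If $j$ is active and $j\le i<S(j)$, the same is true of $(i+1,j)$. Hence at every pit $j$ is active, $i=S(j)$, and $i$ is not active. Such a $j$ solves the problem of Fact 2.1.

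Apply Theorem 3.1 with $h=\varepsilon/4$, and then Lemma 3.3. By Lemma 4.1, any local minimizer yields a pit. This proves hardness.

For membership in PLS, observe that both named objectives have the property

$$y'\ne y,\quad\langle\nabla g(y),y'-y\rangle\le0\quad\Longrightarrow\quad g(y')<g(y).\tag{7}$$

For $q$ this follows by expansion. For the product it follows from the arithmetic–geometric mean inequality.

Given a basic feasible solution $z$, let $y=Dz$. Minimize $\langle\nabla g(y),Dz'\rangle$ over $z'\in Z$, and then minimize and maximize each coordinate of $Dz'$ over the optimal face. If these linear programs return a basic feasible solution $z'$ with $Dz'\ne y$, then $z'$ improves on $z$ by (7). Otherwise $y$ is the unique minimizer of the linearization over the polytope $Y$. The linearization then grows at least linearly in $|y'-y|$ on $Y$, so $y$ is a local minimizer of $g$.

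Finally, distinct objective values at basic feasible solutions differ by at least $2^{-P}$, where $P$ is polynomial in the input length. They can therefore be scaled and rounded to integer costs. □

Stationary points need not be extreme points, so they require a separate argument.

LEMMA 4.2. *Let $h=\varepsilon/4$, and let $y=(x,t)\in Y_h$ be $h^2$-stationary for $\tilde g$. Let $d\in\{(\pm1,0),(0,\pm1)\}$ satisfy $x+2d\in[0,N]^2$. Then $\langle\nabla f,d\rangle>-1$ on some triangle within distance two of $x$.*

*Proof.* Suppose not, and put $\psi(x')=|x'-x|^2+\varepsilon f(x')$. We claim that

$$\psi(x')-\mu(x)\ge3h^2-2h\langle d,x'-x\rangle\quad\text{for all }x'\in V_h.\tag{8}$$

If $|x'-x|\le1$, then $x'+hd\in V_h$ and $f(x'+hd)\le f(x')-h$. Expanding $\mu(x)\le\psi(x'+hd)$ gives (8). If $|x'-x|>1$, we use $h\le1/64$ and $\mu(x)\le1/8$. The left side of (8) is then at least $\frac78|x'-x|$, which exceeds the right side.

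The point $y$ lies on or vertically above a convex combination $\sum\lambda_{x'}\hat x'$ with $\sum\lambda_{x'}x'=x$. Averaging (8) with these weights gives

$$q(y)\ge\sum\lambda_{x'}\psi(x')\ge\mu(x)+3h^2.$$

Let $x^*$ attain the minimum that defines $\mu(x)$. Then

$$\langle\nabla q(y),\hat x^*-y\rangle=\mu(x)-q(y)\le-3h^2.$$

With $\tilde g$ in place of $q$, the left side is still less than $-h^2$. This contradicts stationarity. □

THEOREM 4.2. *If $g$ satisfies (C), then finding a $\gamma$-stationary point of $g$ over an outcome polyhedron, with $\gamma>0$ given in binary, is CLS-hard. The problem is CLS-complete for $g=q$, and for linear multiplicative programming with any fixed $p\ge3$.*

*Proof.* Take $\varphi$, $L$ and $\tau$ as in Fact 2.2. Choose a power of two $N\ge\max\{8,9L/\tau\}$, and at each node $v$ set

$$f(v)=\big\lfloor N^2\big(\varphi(v/N)-\varphi(0)+2L\big)\big\rfloor.$$

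Apply Theorem 3.1 with $h=\varepsilon/4$, apply Lemma 3.3, and put $\gamma=\rho^2h^2$. A $\gamma$-stationary point for $g$ gives an $h^2$-stationary point $(x,t)$ for $\tilde g$.

For $i=1,2$, let $w_i=0$ if $x_i<2$, let $w_i=1$ if $x_i>N-2$, and let $w_i=x_i/N$ otherwise. If a coordinate direction $d$ is feasible at $w$, then $x+2d\in[0,N]^2$. The triangle given by Lemma 4.2 has a side $[v,v+d]$. This side lies entirely within distance four of $x$, and $f(v+d)-f(v)>-1$. The mean value theorem and the Lipschitz bound give

$$N\langle\nabla\varphi(x/N),d\rangle\ge-2-4L\ge-6L.$$

Since $|w-x/N|\le3/N$, we obtain $\langle\nabla\varphi(w),d\rangle\ge-9L/N\ge-\tau$. This proves hardness.

For membership, finding a point of a polytope at which the KKT residual of a smooth, efficiently computable function is at most a given $\tau'$ belongs to CLS [12]. Apply this to the polynomial $g(Dz)$ on $Z$. The image of the resulting point is $(\tau'\operatorname{diam}Z)$-stationary, and $\operatorname{diam}Z$ has a bound of polynomial encoding length. □

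We now turn to $p=2$. The procedure below adapts the separator method of Llewellyn et al. [19]. If $Y$ is a point or a segment, it suffices to compare its extreme points, so assume that $Y$ has nonempty interior. An *arc* is a set of consecutive extreme points, stored by its two ends.

*Step 1.* Divide the extreme points into the arc on the lower boundary of $Y$ and the remaining arc, which may be empty. Let $y$ be the best of their ends, and retain the arc that contains $y$.

*Step 2.* If the retained arc is $\{y\}$, stop. Otherwise find an edge along the arc whose range of first coordinates contains the midpoint of the range of the arc.

*Step 3.* Replace $y$ by the best of $y$ and the two ends of this edge. Split the arc at the edge, retain the part that contains $y$, and return to Step 2.

THEOREM 4.3. *Let $p=2$. Suppose that $g$ is quasiconcave on $Y$ and that its values at rational points can be compared in polynomial time. Then the procedure finds, in polynomial time, an extreme point that has no better neighbor. This point is a local minimizer.*

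*Proof.* The coordinates of the extreme points have numerators and denominators bounded by $2^P$, where $P$ is polynomial in the input length. The lower or upper edge immediately to either side of a given abscissa can thus be found by linear programming. One moves the abscissa slightly to that side, reads the supporting line from a dual solution, and optimizes $y_1$ along that line.

The points of a retained arc have distinct first coordinates, and each iteration at least halves their range. Hence there are $O(P)$ iterations. Throughout, $y$ is no worse than the extreme points that adjoin the retained arc from outside. At termination it is therefore no worse than its neighbors.

The convex hull of $y$ and its neighbors contains a neighborhood of $y$ in $Y$. By quasiconcavity, $g\ge g(y)$ on that hull. □

## 5. Following a sequence of pivots in *Y*

In this section we reduce from the PSPACE-complete problem of evaluating a quantified Boolean formula

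$$\Psi=\mathsf Q_1\alpha_1\cdots\mathsf Q_r\alpha_r\ C(\alpha_1,\dots,\alpha_r),\qquad r\ge1.$$

The graph of a three-dimensional polytope is planar, so the evaluation must be arranged without crossings. We use order-preserving maps, in the spirit of Barrington et al. [5].

THEOREM 5.1. *Let $g$ satisfy (C). From $\Psi$ one can construct, in polynomial time, two instances with the properties below. Each has a three-dimensional outcome polyhedron $Y$, a specified extreme point $y^0$ and a unique global minimizer in $Y$.*

*(a) In the first instance, no extreme point has more than eight neighbors. All maximal sequences of improving pivots from $y^0$ have length at least $2^r$ and end at the same point. This point is the global minimizer if and only if $\Psi$ is true.*

*(b) In the second instance, the connected component of $\{y\in Y\mid g(y)\le g(y^0)\}$ that contains $y^0$ contains exactly one local minimizer. It is the global minimizer if and only if $\Psi$ is true.*

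*Proof.* Consider the following maps of the integers. The maps $L_+$ and $L_-$ send $0$ to $1$ and to $-1$, respectively. The map $U$ adds one to every $s\ge-1$, and $B$ subtracts one from every $s\ge2$. All other arguments are left fixed. Put $U^*(s)=-U(-s)$ and $B^*(s)=-B(-s)$. Each of the six maps is nondecreasing and moves every integer by at most one.

Assign a list of maps, applied from left to right, to each closed formula. A true constant receives $L_+$ and a false one receives $L_-$. Let $W_0,W_1$ be the lists obtained by setting the first variable to 0 and to 1. An existential formula receives $W_0,U,W_1,B$, and a universal formula receives $W_0,U^*,W_1,B^*$.

By induction, each list fixes every $s$ with $|s|\ge2$, and sends $0$ to $1$ if its formula is true and to $-1$ otherwise. In the existential case, a true first branch gives the states $0,1,2,2,1$. A false first branch gives $0,-1,0$, after which $W_1$ decides the result. The universal case is symmetric. The list $\pi_1,\dots,\pi_K$ of $\Psi$ has length $K=3\cdot2^r-2$, and $\pi_t$ can be identified from $t$ in polynomial time.

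Start at a time $t_0\in\{0,\dots,K-1\}$ in a state $s_{t_0}$ with $|s_{t_0}|\le t_0$, and put $s_t=\pi_t(s_{t-1})$ thereafter. The associated *track* is the piecewise linear function $\zeta$ on $[4t_0,4K]$ that interpolates the values

$$\zeta(4t)=4K+4s_t.$$

Its slopes belong to $\{0,\pm1\}$. Since the maps are nondecreasing, two tracks with different final values are at least four apart wherever both are defined.

Choose a power of two $N\ge8K$. A node is of the *first kind* if it lies on the graph of a track. A node $(i,j)$ with $i\le4K$ is of the *second kind* if it is not of the first kind but $(i-1,j)$ is. Call nodes of either kind *low*. They can be recognized in polynomial time, because only a bounded number of times and states need to be tried. Put

$$f_0(i,j)=\begin{cases}2(4K-i)+1&\text{for the first kind},\\ 2(4K-i)+2&\text{for the second kind},\\ 100(8K+3)&\text{otherwise}.\end{cases}$$

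As the only exception, put $f_0(v^*)=0$ at $v^*=(4K,4K+4)$. This node is the end of a track, since $\pi_K(1)=1$. Define $f$ by (6). Two properties follow.

First, a low pit must be the end of a track. A node of the first kind with $i<4K$ has a low node of smaller value to its right. A node of the second kind has a node of the first kind directly above or below it.

Second, every low node has the form $(i,\zeta(i))$ or $(i,\zeta(i-1))$, and we give it the *label* $\zeta(4K)$. If two low nodes differ by at most one in each coordinate, their tracks are within three of each other at some common argument. Hence labels are well defined, and two such nodes have the same label.

Let $v^0=(0,4K)$ and $y^0=\hat v^0$. The track through $v^0$ ends at $v^*$ if $\Psi$ is true, and at $(4K,4K-4)$ otherwise. Since $\eta<\varepsilon/2$, the function $\tilde g$ orders the lifted nodes as $f$ does, and the top points are worse than all of them. By Lemma 4.1, $\hat v^*$ is the unique global minimizer both for $h=1$ and for $h=\varepsilon/4$. In both cases $y^0$ is an extreme point. Indeed, $v^0$ is the only low node on the side $x_1=0$, so it uniquely minimizes $|x-v^0|^2+\varepsilon f(x)$ on that side.

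(a) Take $h=1$. By Lemma 3.2, improving pivots from $y^0$ visit only low nodes with the label of $v^0$. They can stop only at a pit, and hence only at the end of the track through $v^0$. Each pivot changes the first coordinate by at most one, so at least $4K\ge2^r$ pivots occur.

(b) Take $h=\varepsilon/4$, and put $\Gamma=(N+1)^2(8K+3)$. Then $f\le\Gamma-1$ at low nodes and $f\ge100\Gamma$ at all others. Let $\chi$ equal one at the low nodes with the label of $v^0$ and zero at the other nodes. Extend $\chi$ affinely over the triangles, so that it is $\sqrt2$-Lipschitz.

Suppose that $y=(x,t)\in Y_h$ and $\tilde g(y)\le\tilde g(y^0)$. By (1) with $u=x$, we have $\mu(x)\le q(y)\le\varepsilon\Gamma$. Hence some $x'$ satisfies

$$|x'-x|^2\le\varepsilon\Gamma\le1/1600,\qquad f(x')\le\Gamma.$$

In a triangle that contains $x'$, the low nodes carry barycentric weight at least $0.99$, and they share one label. Thus $\chi(x')\ge0.99$ or $\chi(x')=0$. Consequently $\chi(x)\ge0.9$ or $\chi(x)\le0.1$.

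By continuity, $\chi(x)\ge0.9$ throughout the component of $y^0$. By Lemma 4.1, the only possible local minimizer in this component is the lifted end of the track through $v^0$. Moreover, $y^0$ is not $0$-stationary. The minimum of $\tilde g$ over the compact component is therefore below $\tilde g(y^0)$, and a point that attains it is a local minimizer over $Y_h$. □

REMARK 5.1. By part (a), predicting the result of pivoting in $Y$ is PSPACE-hard for every pivot rule. The neighborhood problem of [7] is not the cause, since Lemma 3.2 solves it explicitly for these instances. Part (b) gives the same conclusion for any method that reaches a local minimizer along a continuous descent path. In comparison, for the objectives of Examples 2.1 and 2.2, deciding whether the global minimum is at most a given number belongs to NP.

The last result concerns linear objectives. Its proof replaces conjunctions by sums and disjunctions by maxima, as is done in reductions to sequence alignment [1].

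THEOREM 5.2. *The following problem is PSPACE-complete. Given an instance with $p=3$, a linear objective, an extreme point $y^0$ of $Y$ and an integer in binary, decide whether an optimal extreme point can be reached from $y^0$ in at most that many pivots. This holds whether or not the pivots must be improving, and even if no extreme point has more than eight neighbors.*

*Proof.* Extreme points have polynomial encoding length, and adjacency can be tested in polynomial space by running through the bases of $Z$. A path can be guessed one pivot at a time. By Savitch's theorem, the problem belongs to PSPACE.

For hardness, put $M=2^{r+1}+2$, $N=2^{r+4}$ and $v^0=(N-M,N-M)$. For an assignment $\alpha$, let $\alpha_i'=\alpha_i$ if $\mathsf Q_i$ is universal, and let $\alpha_i'=1-\alpha_i$ otherwise. If $C(\alpha)$ is true, *mark* the node

$$v^0+\Big(2+2\sum_i\alpha_i2^{r-i},\ \ 2+2\sum_i\alpha_i'2^{r-i}\Big).$$

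Distinct marked nodes differ by at least two in each coordinate. A *chain* is a sequence of marked nodes that increases in both coordinates. Let $\Lambda$ be the greatest length of a chain.

Two marked nodes are comparable exactly when the first variable on which their assignments differ is universal. Thus $\Lambda$ is obtained from $\Psi$ by reading universal quantifiers as sums and existential quantifiers as maxima. If there are $r'$ universal quantifiers, then $\Lambda\le2^{r'}$, with equality if and only if $\Psi$ is true.

Let $f=0$ at marked nodes and $f=1$ at the others. Take $h=1$ and $y^0=\hat v^0$. By Lemma 3.2, the diagonal edges of $Y_1$ are exactly the four at each marked node. Minimize $y_3-3N(y_1+y_2)$. Every pivot that moves right, up, or both is improving, and the unique optimum is the lift of $(N,N)$.

Following a longest chain, with two diagonals at each of its nodes, takes $2M-2\Lambda$ improving pivots. We show that no path is shorter.

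A shortest path has length at most $2M<N-M$. It cannot reach any other corner of the square, so it avoids the top points. Suppose that it visits $\kappa$ marked nodes and makes a total of $\delta$ unit decreases in the two coordinates. Its length in the $\ell_1$ norm is $2M+2\delta$, and it uses at most $2\kappa$ diagonals. It therefore has at least $2M+2\delta-2\kappa$ pivots.

If a marked node in column $i$ is visited after a marked node further to the right, then the path has stepped from column $i+1$ to column $i$. Different marked nodes lie in different columns, and the same reasoning applies to rows. Hence all but at most $\delta$ of the visited marked nodes exceed every earlier one in both coordinates. These nodes form a chain, so $\kappa-\delta\le\Lambda$.

The least number of pivots is thus $2M-2\Lambda$. It is at most $2M-2^{r'+1}$ if and only if $\Psi$ is true. □

## 6. Example

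We illustrate the two constructions of Section 5 with the true formula

$$\Psi=\forall\alpha_1\,\exists\alpha_2\ (\alpha_1\ne\alpha_2).$$

In Theorem 5.1 we have $K=10$, and the list of maps is

$$L_-,\ U,\ L_+,\ B,\ U^*,\ L_+,\ U,\ L_-,\ B,\ B^*.$$

The successive states are $0,-1,0,1,1,0,1,2,2,1,1$. Every maximal sequence of improving pivots from the lift of $(0,40)$ therefore ends at the lift of $(40,44)$, which is the global minimizer.

In Theorem 5.2 we have $M=10$ and $N=64$. The marked nodes are $(58,56)$ and $(60,62)$, and they form a chain. One shortest path passes through

$$(54,54),\ (57,55),\ (59,57),\ (59,61),\ (61,63),\ (64,64)$$

and uses $4+2+4+2+4=16$ pivots.

Now exchange the two quantifier symbols, so that the formula becomes false. The states become $0,-1,-2,-2,-1,0,1,0,-1,-1,-1$, and improving pivots stop at the lift of $(40,36)$, which is not globally optimal. The marked nodes become $(58,62)$ and $(60,56)$. They are incomparable, and the linear problem requires 18 pivots.
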